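# A Short Inductive Proof of Nemirovski's Conjecture on Sums of Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\xi_1,\dots,\xi_h$ be independent mean zero random variables, each supported on $[-1,1]$ or standard normal. Let $Q_1,\dots,Q_h$ be $m\times n$ matrices with $\sum_i Q_iQ_i^T\preceq I$ and $\sum_i Q_i^TQ_i\preceq I$. Nemirovski conjectured that the spectral norm of $\sum_i\xi_iQ_i$ has a Gaussian tail beyond a threshold of order $\sqrt{\ln(m+n)}$, and So deduced this from the non-commutative Khintchine inequality. We give a self-contained proof of the bound $2\min\{m,n\}e^{-t^2/2}$, which implies So's theorem with its constants. The estimate is known; the contribution is the proof. We bound expected products of *different* random sums instead of powers of a single sum. This statement has a direct induction, and the inductive step needs only the triangle inequality and the submultiplicativity of the spectral norm.

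**Keywords** Sums of random matrices · Khintchine's inequality · Semidefinite programming · Chance constraints

## 1 Introduction

In his work on semidefinite relaxations and chance constraints, Nemirovski [9] was led to the following problem. Throughout, matrices are real and $\|\cdot\|$ is the spectral norm.

**Question** *Let $\xi_1,\dots,\xi_h$ be independent mean zero random variables, each of which is supported on $[-1,1]$ or standard normal. Let $Q_1,\dots,Q_h$ be $m\times n$ matrices with*

$$\sum_{i=1}^h Q_iQ_i^T\preceq I\qquad\text{and}\qquad\sum_{i=1}^h Q_i^TQ_i\preceq I. \tag{1}$$

*How fast does the tail of the norm of $S=\sum_{i=1}^h\xi_iQ_i$ decay?*

Assuming also that the third moments vanish, he obtained a Gaussian tail for $t\ge7(m+n)^{1/6}$. He conjectured that the extra assumption is unnecessary and that the correct threshold has order $\sqrt{\ln(m+n)}$. So confirmed this in the following form, where a *sign* is a random variable uniform on $\{-1,1\}$.

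**Theorem 1** (So [11, Theorem 4]) *In the setting of the Question, let $d=\max\{m,n\}\ge2$ and $\beta\ge1/2$. Then*

$$\Pr\left(\|S\|\ge\sqrt{c\,(1+\beta)\ln d}\right)\le d^{-\beta},$$

*with $c=2e$ if the $\xi_i$ are all signs or all standard normal, and with $c=8e$ if they are all supported on $[-1,1]$.*

So's argument quotes the non-commutative Khintchine inequality [7, 3], which contains the difficulty. Several other routes to bounds of this kind are known, and each has a separate ingredient for handling non-commutativity.

- Oliveira [10] uses the Golden–Thompson inequality, and Tropp [12] uses Lieb's concavity theorem.
- Mackey et al. [8] and Tropp [13] use exchangeable pairs or summation by parts. They then restore the order of the factors with a trace inequality, proved by diagonalizing two matrices.
- Haagerup and Thorbjørnsen [6] and Buchholz [3] expand Gaussian moments over pairings and prove a lemma that bounds the contribution of each pairing; see [1] for an account. Buchholz treats signs in [4].
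- Bandeira et al. [2] represent a Gaussian sum by creation and annihilation operators on a Fock space and estimate these on low-degree subspaces.

The proof given here needs none of these ingredients. It is the scalar moment recursion, applied to a class of products large enough that the recursion never leaves it. The factors are never reordered, rectangular matrices need no Hermitian dilation, and signs and normal variables are handled by the same formula.

The closest earlier work is [6, 3, 13]. The idea of controlling a pair of equal indices by row and column norms comes from [6, 3], and for normal variables our recursion, if unrolled, reproduces the pairing expansion. Telescoping a matrix product in one sign appears in [13]. The passage from moments to tails is standard; see [12, Section 4]. What we add is the induction hypothesis of Proposition 1. It allows the leave-one-out sums to be collected into one block-diagonal sum of the same type, so neither pairings nor a trace inequality are required. To our knowledge this argument has not appeared before.

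Section 2 contains the whole proof. Section 3 recovers So's two applications of Theorem 1, and Section 4 concludes.

## 2 Moment Inequalities for Sums of Random Matrices

Consider first scalars $Q_i$ and normal $\xi_i$. Integration by parts gives

$$\mathbb E[S^k]=\sum_iQ_i\,\mathbb E[\xi_iS^{k-1}]=(k-1)\Big(\sum_iQ_i^2\Big)\mathbb E[S^{k-2}].$$

For matrices, the two occurrences of $Q_i$ are separated by other factors, and the result is no longer a power of $S$. We therefore allow the factors to differ.

Fix independent variables $\xi_1,\dots,\xi_h$, each a sign or standard normal. Call $Y=\sum_i\xi_iB_i$ a *normalized series* if the deterministic matrices $B_i$, of any common size, satisfy (1). Equivalently, the block row and the block column formed from $B_1,\dots,B_h$ are *contractions*, that is, have norm at most $1$. Three operations preserve normalized series.

(a) *Transposition.* This swaps the two conditions in (1).

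(b) *Multiplication on either side by a deterministic contraction $K$.* We have $\sum_iKB_iB_i^TK^T\preceq KK^T\preceq I$ and $\sum_iB_i^TK^TKB_i\preceq\sum_iB_i^TB_i\preceq I$. The other side follows from (a).

(c) *Deleting terms, and forming block-diagonal matrices.* Deleting terms decreases both sums in (1). For a block-diagonal series, both sums are computed block by block.

Write $(k-1)!!=1\cdot3\cdots(k-1)$ for even $k$.

**Proposition 1** *Let $k\ge2$ be even, and let $Y_1,\dots,Y_k$ be normalized series of compatible sizes in the same independent variables, each a sign or standard normal. Then*

$$\big\|\mathbb E[Y_1\cdots Y_k]\big\|\le(k-1)!!.$$

*Proof* Write $Y_j=\sum_i\xi_iB_{ji}$. Put $Y_j^{(i)}=Y_j-\xi_iB_{ji}$ if $\xi_i$ is a sign, and $Y_j^{(i)}=Y_j$ if $\xi_i$ is normal. Then, with empty products omitted,

$$\mathbb E[\xi_iY_2\cdots Y_k]=\sum_{j=2}^k\mathbb E\left[Y_2^{(i)}\cdots Y_{j-1}^{(i)}\,B_{ji}\,Y_{j+1}\cdots Y_k\right]. \tag{2}$$

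For normal $\xi_i$, this is the identity $\mathbb E[\xi f(\xi)]=\mathbb E[f'(\xi)]$ together with the product rule. For a sign, telescope:

$$Y_2\cdots Y_k-Y_2^{(i)}\cdots Y_k^{(i)}=\sum_{j=2}^kY_2^{(i)}\cdots Y_{j-1}^{(i)}\,(\xi_iB_{ji})\,Y_{j+1}\cdots Y_k .$$

Multiplying by $\xi_i$ and taking expectations gives (2), because $\xi_i^2=1$ and $Y_2^{(i)}\cdots Y_k^{(i)}$ is independent of $\xi_i$.

Now multiply (2) on the left by $B_{1i}$ and sum over $i$. In block notation, the result is

$$\mathbb E[Y_1\cdots Y_k]=\sum_{j=2}^k\mathbb E\left[R\,Z_2\cdots Z_{j-1}\,C_j\,Y_{j+1}\cdots Y_k\right], \tag{3}$$

where

$$R=\begin{bmatrix}B_{11}&\cdots&B_{1h}\end{bmatrix},\qquad Z_l=\operatorname{diag}\big(Y_l^{(1)},\dots,Y_l^{(h)}\big),\qquad C_j=\begin{bmatrix}B_{j1}\\ \vdots\\ B_{jh}\end{bmatrix}.$$

The matrices $R$ and $C_j$ are deterministic contractions, and each $Z_l$ is a normalized series by (c).

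If $k=2$, the right side of (3) is the contraction $RC_2$. If $k>2$, use (b) to absorb $R$ and $C_j$ into neighbouring factors. Each of the $k-1$ terms in (3) is then the expectation of a product of $k-2$ normalized series, and by induction it has norm at most $(k-3)!!$. □

**Theorem 2** *Let $\xi_1,\dots,\xi_h$ be independent mean zero random variables, each supported on $[-1,1]$ or standard normal. Let $Q_1,\dots,Q_h$ be $m\times n$ matrices satisfying (1), and put $S=\sum_i\xi_iQ_i$ and $r=\min\{m,n\}$. Then, for all integers $p\ge1$ and all $t\ge0$,*

$$\mathbb E\|S\|^{2p}\le r\,(2p-1)!!\qquad\text{and}\qquad\Pr(\|S\|\ge t)\le2r\,e^{-t^2/2}.$$

*Proof* A convex function $\varphi$ on $[-1,1]$ lies below its chord. Hence $\mathbb E[\varphi(\xi)]\le\frac12(\varphi(1)+\varphi(-1))$ for every mean zero $\xi$ supported there. Since $\|S\|^{2p}$ is convex in each $\xi_i$, replacing the bounded variables one at a time by independent signs cannot decrease $\mathbb E\|S\|^{2p}$. For the moment bound we may thus assume that $S$ is a normalized series and, after transposing, that $r=m$. Proposition 1, applied to $S,S^T,\dots,S,S^T$, gives

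$$\mathbb E\|S\|^{2p}\le\operatorname{tr}\mathbb E[(SS^T)^p]\le r\,\big\|\mathbb E[(SS^T)^p]\big\|\le r\,(2p-1)!!.$$

As $(2p-1)!!/(2p)!=1/(2^pp!)$, summing the Taylor series gives $\mathbb E\cosh(t\|S\|)\le re^{t^2/2}$. By Markov's inequality,

$$\Pr(\|S\|\ge t)\le\frac{re^{t^2/2}}{\cosh(t^2)}\le2r\,e^{-t^2/2}.\qquad\square$$

*Proof of Theorem 1* Take $t^2=c(1+\beta)\ln d$ with $c\ge2e$. Since $2r\le d^2$, Theorem 2 bounds the probability by $d^{\,2-e(1+\beta)}\le d^{-\beta}$. □

**Remarks** The proof shows that $c=2e$ works for every $\beta\ge0$ and for any mixture of the permitted distributions. Also $2r\le m+n$, so the tail is at most $e^{-t^2/4}$ once $t\ge2\sqrt{\ln(m+n)}$, which is Nemirovski's conjecture in its original form. We claim no novelty for the bounds in Theorem 2, which can also be derived from Buchholz's inequalities [3, 4].

## 3 Applications

The reductions in this section are due to Nemirovski [9], Ben-Tal and Nemirovski [5], and So [11]. We include them to show that Theorem 2 is the only tail estimate they need.

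### 3.1 Quadratic Optimization with Orthogonality Constraints

For an $m\times n$ matrix $X$, let $x$ be the vector of its entries. Given a symmetric matrix $A$, positive semidefinite matrices $P_1,\dots,P_L$ and a matrix $D$, consider

$$\max\left\{x^TAx\;:\;x^TP_lx\le1\ (l=1,\dots,L),\ \ Dx=0,\ \ \|X\|\le1\right\}. \tag{4}$$

Define linear maps $\mathcal S,\mathcal T$ on symmetric matrices by $\mathcal S(xx^T)=XX^T$ and $\mathcal T(xx^T)=X^TX$. The semidefinite relaxation of (4) maximizes $\operatorname{tr}(AW)$ over $W\succeq0$ subject to

$$\operatorname{tr}(P_lW)\le1\ (l=1,\dots,L),\qquad\operatorname{tr}(D^TDW)=0,\qquad\mathcal S(W)\preceq I,\qquad\mathcal T(W)\preceq I.$$

**Corollary 1** (cf. [11, Theorem 5]) *Let $W$ be feasible for the relaxation, and let $t^2=2\ln\big(4(\min\{m,n\}+L)\big)$. Nemirovski's randomized rounding, described below, yields with probability at least $1/2$ a feasible point of (4) with objective value $\operatorname{tr}(AW)/t^2$.*

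*Proof* Choose an orthogonal $U$ such that $U^TW^{1/2}AW^{1/2}U$ is diagonal, and let $q_i$ be the columns of $W^{1/2}U$. Then $\sum_iq_iq_i^T=W$, and $q_i^TAq_j=0$ for $i\ne j$. Put $x=\sum_i\xi_iq_i$ with independent signs $\xi_i$. We always have $x^TAx=\operatorname{tr}(AW)$. We also have $Dx=0$, since $\sum_i\|Dq_i\|^2=\operatorname{tr}(D^TDW)=0$.

The constraints on $\mathcal S(W)$ and $\mathcal T(W)$ say that $X$ is a normalized series. Each one-column matrix $P_l^{1/2}x$ is also a normalized series, because $\sum_i\|P_l^{1/2}q_i\|^2=\operatorname{tr}(P_lW)\le1$. By Theorem 2, the probability that one of these $L+1$ series has norm above $t$ is at most $2(\min\{m,n\}+L)e^{-t^2/2}=1/2$. Outside this event, $x/t$ is the required point. □

### 3.2 Chance Constrained Linear Matrix Inequalities

**Corollary 2** (cf. [11, Theorem 7]) *Let the $\xi_i$ be as in Theorem 2, and let $A_0\succ0$ and $A_1,\dots,A_h$ be symmetric $m\times m$ matrices. Let $\epsilon\in(0,1)$ and $0<\gamma\le(2\ln(2m/\epsilon))^{-1/2}$. If*

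$$\begin{bmatrix}\gamma A_0&A_1&\cdots&A_h\\A_1&\gamma A_0&&\\ \vdots&&\ddots&\\A_h&&&\gamma A_0\end{bmatrix}\succeq0,$$

*then $\Pr\left(A_0-\sum_i\xi_iA_i\succeq0\right)\ge1-\epsilon$.*

*Proof* Taking a Schur complement shows that the matrices $Q_i=\gamma^{-1}A_0^{-1/2}A_iA_0^{-1/2}$ satisfy (1). The desired inequality holds whenever $\|\sum_i\xi_iQ_i\|\le1/\gamma$. By Theorem 2, this fails with probability at most $2me^{-1/(2\gamma^2)}\le\epsilon$. □

When the $A_i$ depend affinely on a decision variable, the displayed condition is a linear matrix inequality, and hence a safe tractable approximation of the chance constraint.

## 4 Conclusion

Nemirovski's conjecture follows from the single identity (3), which expresses an expected product of $k$ normalized series as a sum of $k-1$ expected products of length $k-2$. The matrices grow at each step, but this costs nothing, because the induction is carried out in the spectral norm and the trace is taken only at the end. The argument uses the spectral normalization (1). We do not reprove the general Schatten-norm Khintchine inequality, which Theorem 1 does not need.
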